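# Deterministic Truthful (1 − 1/e − ε)-Approximate Auctions for Bounded-Capacity Spectrum Blocks with Independent MHR Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sale of heterogeneous channels that can be reused in space and time. The supply is divided into blocks, and each block can serve one of its listed sets of at most $K$ buyers. LP rounding achieves ratio $1-1/e$ with truthfulness in expectation, while the known deterministic truthful guarantee is $1/2$. We close this gap for fixed $K$ and independent values from known monotone hazard rate (MHR) distributions. For every fixed $\varepsilon>0$, we give a deterministic polynomial-time auction that is truthful in dominant strategies and whose expected social efficiency, or expected revenue, is at least $1-1/e-\varepsilon$ times the optimum. Its reserve prices are found before bidding by sampling the priors. No larger constant is possible for all $K$ unless NP = RP. The result covers point requests in the plane with public time windows and a bounded ratio of durations. The main step shows that the optimal allocation is fractionally approximated by monotone rules that each read a constant number of bids.

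## I. Introduction

A licensed channel can be leased to many secondary users, provided that they are far apart or transmit at different times. An auctioneer who exploits this meets two obstacles. Finding the best conflict-free allocation is NP-hard. Moreover, an approximate allocation supports a truthful auction only if it is monotone: a winner who raises her bid must still win.

Sun et al. [1] set a natural target for heterogeneous channels. They sought a deterministic truthful auction with ratio $1-1/e$, for either social efficiency or revenue, by derandomizing an LP rounding. Their argument does not establish this ratio (see Section IV-A), and the approach faces a basic difficulty. The fractional solution depends on the bids, so a winner who raises her bid changes it and may lose in the new rounding.

To our knowledge, the best deterministic truthful guarantee for general non-identical channels has remained the ratio $1/2$ of greedy packing [2], even when priors are known. The ratio $1-1/e$ has required weaker incentives, namely truthfulness in expectation [3] or Bayesian incentive compatibility [4].

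We reach the target in the Bayesian setting, for any number of buyers and blocks. Fix $\varepsilon>0$.

1. Suppose each block serves at most a constant number $K$ of buyers, and values are independent with known MHR priors. Then a deterministic, dominant-strategy truthful, polynomial-time auction obtains a $1-1/e-\varepsilon$ fraction of the optimal expected social efficiency or revenue. Sampling is used only to choose reserve prices before bidding. Uniform, exponential and truncated Gaussian priors are all MHR.
2. If each block has only a constant number of candidate buyers, the same holds without the MHR assumption and without sampling. For revenue, the priors must then be regular.
3. The first result applies to point requests in the plane, with arbitrary license areas and interference radii, when the ratio of the longest to the shortest duration is bounded. It allows the flexible time windows that [1] leaves open.

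Only values are private; locations, durations and windows are public. The approximation guarantee holds in expectation over the prior, while truthfulness holds at every bid profile even if the prior is wrong. The exponent of the running time grows very fast with $K$ and $1/\varepsilon$, so we make no claim of practical efficiency.

Our method rounds *rules* in place of allocations. A rule tells one block whom to serve as a monotone function of the bids. We solve a relaxation over rules and round it before looking at the bids that the rules will read, so rounding cannot destroy monotonicity. Most of the work goes into proving that a polynomial-size family of rules is rich enough.

Section II defines the model and Section III gives the auction framework. Section IV constructs the rules, and Section V derives the guarantees. Section VI reviews earlier work and Section VII lists open questions.

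## II. Preliminaries

### A. Market Model

In a *spectrum market*, channel $s$ has an interference radius $R_s$. Each buyer has a location in the plane, a duration in $[1,\lambda]$, and a nonempty finite list of admissible *placements*. A placement is a channel and a start time, so the list encodes both license areas and time windows. Two placements on channel $s$ conflict if the buyers are at distance less than $2R_s$ and their half-open time intervals overlap.

We mostly work with the following abstraction, to which Section V reduces spectrum markets. A *block market* has $n$ buyers and $m$ blocks. Block $j$ has an explicitly listed, downward-closed family $\mathcal F_j$ of sets of at most $K$ buyers. An allocation consists of disjoint sets $C_j\in\mathcal F_j$. Buyer $i$ is a *candidate* of block $j$ if $\{i\}\in\mathcal F_j$. We discard buyers who are candidates nowhere.

### B. Problem Formulation

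Buyer $i$ has a private value for being served. The values are independent. The prior $F_i$ has finite mean and a positive density $f_i$ on an interval of $[0,\infty)$. Let $v_i(q)$ be the value that is exceeded with probability $q$, so that the buyer's *quantile* $q_i$ is uniform on $[0,1]$.

The prior is MHR if $f_i/(1-F_i)$ is nondecreasing. It is regular if $\phi_i(v)=v-(1-F_i(v))/f_i(v)$ is nondecreasing. MHR implies regularity, and we assume regularity whenever the objective is revenue. Define the nonincreasing *score*

$$
g_i(q)=\begin{cases} v_i(q) & \text{for social efficiency,}\\ \max\{0,\phi_i(v_i(q))\} & \text{for revenue.}\end{cases}
$$

Let $\mathrm{OPT}$ be the expected maximum total score of an allocation. We assume oracle access to $F_i$, $v_i(\cdot)$, the monopoly prices and integrals of $g_i$. Arithmetic has unit cost.

We use two results of Myerson [5].

- A deterministic monotone allocation that charges each winner her critical bid is truthful in dominant strategies and individually rational.
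- If no bid below the support wins, its expected revenue is the expected sum of $\phi_i$ over the winners. For regular priors, $\mathrm{OPT}$ is the largest expected revenue of any Bayesian incentive compatible, individually rational mechanism.

## III. A Deterministic Truthful Auction Framework

The framework reduces every bid to one of $L\ge2$ *levels*. A *rule* for block $j$ is a map $\sigma$ from level profiles $t$ to $\mathcal F_j$ with the following property: if $i\in\sigma(t)$ and only $t_i$ is raised, then $i$ is still selected.

**Algorithm 1: The auction.** The parameters are $L$ and reserve quantiles $\rho_i\in(0,1]$.

1. Admit buyer $i$ if her bid $b_i$ is at least $v_i(\rho_i)$.
2. Divide $[0,\rho_i]$ into $L$ equal intervals, numbered in order of increasing value. Let $t_i$ be the number of the interval containing $1-F_i(b_i)$. Let the *weight* $w_i(\ell)$ be the mean of $g_i$ on interval $\ell$.
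3. Compute one rule $\sigma_j$ per block by Algorithm 2, using only the admitted set and the functions $w_i$.
4. Serve the buyers in $\bigcup_j\sigma_j(t)$, each in the first block that selects her. For revenue, also reject bids below the buyer's monopoly price.
5. Charge each winner her critical bid.

**Theorem 1.** *For any parameters, Algorithm 1 is truthful in dominant strategies and individually rational. Its expected objective equals the expected total weight of $\bigcup_j\sigma_j(t)$.*

*Proof.* Suppose a winner raises her bid. The admitted set stays the same, and hence so do the rules. Her level does not fall, so the rule that selected her still does. Thus the allocation is monotone. Her critical bid is found by evaluating the same rules at her $L$ levels.

For both objectives, the expected objective is the expected score of the selected buyers. Selection depends only on the admitted set and the levels. Conditioning on these replaces each score by $w_i(t_i)$. ∎

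Constantly many levels cannot resolve rare high values, and these matter when many buyers compete. Personalized reserves recover them.

**Theorem 2.** *Fix $\varepsilon>0$. In each of the following cases, the expected maximum weight of an allocation of the admitted buyers is at least $(1-\varepsilon)\mathrm{OPT}$.*

*(a) The priors are MHR, $L=L(\varepsilon)$, and the $\rho_i$ are drawn independently from a suitable distribution that depends only on $\varepsilon$.*

*(b) Every block has at most $D$ candidates, $L=L(\varepsilon,D)$, and all $\rho_i=1$.*

*Proof.* Put $\eta=\varepsilon/4$ and $g_i^-(q)=g_i(\min\{1,q+1/L\})$. If $\rho_i=1$, then $w_i(t_i)\ge g_i^-(q_i)$. For every $a\in(0,1)$,

$$\int_a^1 (g_i-g_i^-)\,dq\le g_i(a)/L. \tag{1}$$

(a) For an MHR prior, $-\ln(1-F_i(v))$ is convex and is at most $v$ times the hazard rate at $v$. Hence $x\mapsto v_i(e^{-x})$ is concave and nonnegative, and $g_i(e^{-x})\ge(1-1/x)\,v_i(e^{-x})$.

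Let $x_k=x_0(1+\eta)^k$ and $\alpha_k=e^{-x_k}$. Take $x_0\ge1/\eta$ so large that $\sum_{k\ge0}e^{-\eta x_k}\le\eta$. Then

$$g_i(\alpha_k)\ge\frac{1-\eta}{(1+\eta)^2}\,v_i(\alpha_{k+2})\ge(1-3\eta)\,g_i(\alpha_{k+2}). \tag{2}$$

Set $\rho_i=\alpha_k$ with probability $(\alpha_{k+1}-\alpha_{k+2})/\alpha_k\le e^{-\eta x_k}$. Set $\rho_i=1$ with the remaining probability, which is at least $1-\eta$.

With probability $\alpha_{k+1}-\alpha_{k+2}$, buyer $i$ has reserve $\alpha_k$ and is admitted. Her weight is then at least $g_i(\alpha_k)$. Counting a rejected buyer's weight as zero, her weight therefore stochastically dominates

$$X_i=\begin{cases} g_i(\alpha_k) & \text{if } q_i\in(\alpha_{k+2},\alpha_{k+1}],\\ \xi_i\, g_i^-(q_i) & \text{if } q_i>\alpha_1,\end{cases}$$

where $\xi_i$ is an independent bit of mean $1-\eta$. The weights are independent across buyers, so it suffices to bound the expected maximum for the $X_i$.

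Evaluate the $X_i$ on the allocation of maximum score, with ties broken in a fixed order. Let $a_i(q)$ be the probability that this allocation serves $i$ given $q_i=q$. This function is nonincreasing, so $V_i:=\int_0^1 g_ia_i\ge\alpha_1g_i(\alpha_1)a_i(\alpha_1)$. By (1) and (2), buyer $i$ contributes at least

$$(1-3\eta)\bigl(V_i-a_i(\alpha_1)g_i(\alpha_1)/L\bigr)\ge(1-4\eta)V_i$$

when $L\ge1/(\eta\alpha_1)$. Finally, $\sum_iV_i=\mathrm{OPT}$.

(b) Let $a=1/\lceil D/\eta\rceil$ and $L=\lceil1/\eta\rceil/a$. Call $i$ *high* if $q_i\le a$, and put $T=\sum_i\int_0^ag_i$.

Give every high buyer a fresh uniform level among the levels that are not high, and take an allocation of maximum weight for the resulting profile. By (1), its expected weight is at least $\mathrm{OPT}-(1+\eta)T$. This profile is independent of the set of high buyers.

Now empty every block that has a high candidate. Each block is emptied with probability at most $Da\le\eta$. Fix a home block for every buyer among those where she is a candidate. Serve each high buyer there if no other candidate of that block is high.

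These buyers contribute at least $(1-\eta)T$, which also shows that $(1-\eta)T\le\mathrm{OPT}$. The total is at least $(1-\eta)(\mathrm{OPT}-\eta T)\ge(1-2\eta)\mathrm{OPT}$. ∎

## IV. Allocation Rules with Approximation Ratio (1 − 1/e − ε)

Fix the admitted set. The levels are then independent and uniform on $\{1,\dots,L\}$, and each $w_i$ is nonnegative and nondecreasing. Expectations are over $t$ unless stated otherwise, and $w_i$ inside an expectation means $w_i(t_i)$.

### A. The Optimal Allocation

A *configuration* is a set $o=\{j\}\cup C$ with $C\in\mathcal F_j$. It has at most $\kappa=K+1$ members. Let $O(t)$ be an allocation of maximum weight, with ties broken in a fixed order. We view it as one configuration per block, and write $W$ for its expected weight.

Raising a winner's level adds the same amount to every allocation that serves her and nothing to the others. Hence:

> (∗) Raising the level of a buyer served by $O(t)$ leaves $O(t)$ unchanged.

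Let $p(o)=\Pr[o\in O(t)]$. For buyers or blocks $u,v$, put $p(u,v)=\sum_{o\ni u,v}p(o)$ and $p(u)=p(u,u)\le1$. By (∗), buyer $i$ is served with probability at least $p(i)$ given $t_i=L$. Therefore

$$\sum_i p(i)\,w_i(L)\le LW. \tag{3}$$

We use $O$ only in the analysis, since it is hard even to approximate.

**Theorem 3.** *For every $\varepsilon>0$ there is a $K$ with the following property. Unless NP = RP, no polynomial-time individually rational auction has ratio $1-1/e+\varepsilon$, for either objective, on all block markets with MHR priors.*

*Proof.* Let $\delta=\varepsilon/6$. Feige [6, Theorem 5.3] shows that two cases are NP-hard to distinguish: some $m$ sets of a given collection cover the ground set, or no $m$ sets cover more than a $1-1/e+\delta$ fraction. The set sizes in his construction are bounded in terms of $\delta$.

Make each element a buyer with value uniform on $[1,1+\delta]$. Create $m$ blocks, each able to serve any subset of a listed set. In the first case $\mathrm{OPT}\ge(1-\delta)n$, so the auction serves at least $(1-1/e+\varepsilon-2\delta)n$ buyers in expectation. A simulated run then serves more than $(1-1/e+\delta)n$ buyers with probability at least $\varepsilon/2$. In the second case this never happens. ∎

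The LP of [1] cannot serve as our relaxation. It bounds by one the total allocation to a request and all its neighbors, even when the neighbors are mutually compatible. Consider one channel and three requests with bids $1.1,\ 0.5,\ 1$, where the only conflicts are between the middle request and the other two. The LP puts all its mass on the first request. The algorithms DCA and MDCA of [1] serve only requests of positive mass, so they obtain $1.1$ against an optimum of $2.1$.

### B. Approximating the Optimum by Local Rules

An *$s$-rule* is a rule that depends on at most $s$ levels. For fixed $K,L,s$ there are polynomially many $s$-rules, and they can be listed. Given a distribution $x_j$ over the $s$-rules of each block $j$, define the *load* of buyer $i$ by

$$y_i(t)=\sum_j\Pr_{\sigma\sim x_j}[\,i\in\sigma(t)\,].$$

**Theorem 4.** *For all $K$, $L$ and $\varepsilon\in(0,1)$ there is an $s$ such that every block market has distributions $x_j$ over $s$-rules with $\mathbb E\,y_i\le s$ for all $i$ and*

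$$\sum_i\mathbb E\bigl[w_i\min\{1,y_i\}\bigr]\ge(1-\varepsilon)W.$$

Each block will imitate $O$, with the levels outside a neighborhood frozen at sampled values. By (∗), this is monotone. The buyers whom a block serves only rarely may be too numerous to fit in a neighborhood, so they will be drawn from a short random list. The separation of frequent from rare pairs, and the reweighting of rare ones, adapt ideas from stochastic matching [7].

*Proof.* Let $\eta=\varepsilon/(8L)$. For $\tau\in(0,1/2]$ define

$$c(r)=\lceil1+K/\tau\rceil^r,\qquad \Delta=2^{c(K)},\qquad Q=\lceil(\Delta/(\eta\tau))^2\rceil,$$

$$R=2\kappa Q,\qquad \Lambda=L^{c(R)},\qquad M=\lceil\Lambda^K/\eta\rceil .$$

Then choose $\theta=\theta(\tau)\in(0,\tau)$ so small that, with $\gamma=\Lambda^{2K}Kc(2R)\theta$,

$$\frac{c(R)\theta\Delta}{\eta}\le\frac{\eta}{\Lambda^K},\qquad \frac{\Lambda^\kappa\gamma\Delta^2}{\eta^4}\le\eta,\qquad \Lambda^\kappa\theta\le1,\qquad \Delta\bigl(\sqrt\gamma+c(2R)\theta\bigr)\le\eta\tau. \tag{4}$$

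**Step 1: Separating frequent and rare pairs.** Let $\tau_0=1/2$ and $\tau_{a+1}=\theta(\tau_a)$. Call a configuration *$a$-bad* if it has members $u,v$, possibly equal, with $\tau_{a+1}<p(u,v)\le\tau_a$. A configuration is $a$-bad for at most $\kappa^2$ values of $a$. So for some $a<\lceil\kappa^2/\eta\rceil$, the $a$-bad configurations contribute at most $\eta W$ to $W$.

Fix this $a$, put $\tau=\tau_a$, and use the constants above. Call $o$ *good* if $p(o)>0$ and $o$ is not $a$-bad.

Let $G$ be the graph on buyers and blocks that joins $u\ne v$ when $p(u,v)>\tau$. Its degrees are at most $K/\tau$. Hence the ball $\Gamma(v,r)$ of radius $r$ around $v$ has at most $c(r)$ vertices.

The *pieces* of a good configuration $o$ are the connected components of $G[o]$. The one containing the block is its *main piece* $A(o)$, and the others are *side pieces*. Each vertex lies in at most $\Delta$ distinct pieces. Give each piece $A$ a root $u_A\in A$, taking the block as the root of a main piece. By construction,

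$$p(u,v)\le\theta\quad\text{if $u,v$ lie in different pieces of a good configuration.} \tag{5}$$

Let $z_A(t)$ indicate that $A$ is a piece of a good configuration in $O(t)$, and put $\mu_A=\mathbb E z_A>0$. Then $\sum_{A\ni i}z_A\le1$. By (∗), $z_A$ is nondecreasing in $t_i$ for each buyer $i\in A$.

**Step 2: Choosing a radius.** For $\kappa\le r\le R$, let $Y_A$ be the conditional expectation of $z_A$ given the levels in $\Gamma(u_A,r)$, which we call *the ball of $A$*. This ball contains $A$. By independence of the levels, $Y_A$ is nondecreasing in $t_i$ for $i\in A$. With $Y_i=\sum_{A\ni i}Y_A$, we have

$$\sum_i\mathbb E[w_iY_i]=\sum_i\sum_{A\ni i}\mathbb E[w_iz_A]\ge(1-\eta)W. \tag{6}$$

Different pieces use different balls, so $Y_i$ may exceed one. We choose $r$ to control the excess.

For a buyer $i\in A$ and $0\le\nu\le Q$, let $X^A_\nu$ be the conditional expectation of $z_A$ given the levels in $\Gamma(i,2\kappa\nu)$. If $r=(2\nu-1)\kappa$, then

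$$\Gamma(i,2\kappa(\nu-1))\subseteq\Gamma(u_A,r)\subseteq\Gamma(i,2\kappa\nu).$$

Orthogonality of martingale increments gives $\mathbb E(Y_A-X^A_{\nu-1})^2\le\mathbb E(X^A_\nu-X^A_{\nu-1})^2$, and the right sides sum to at most one. Hence $\mathbb E|Y_A-X^A_{\nu-1}|$ averages at most $Q^{-1/2}$ over $\nu=1,\dots,Q$.

Since $\sum_{A\ni i}X^A_{\nu-1}\le1$, the average of $\mathbb E(Y_i-1)^+$ is at most $\Delta Q^{-1/2}\le\eta\tau$. Call buyer $i$ *frequent* if $p(i)>\tau$. By (3), we can fix a single $r$ such that

$$\sum_{i\text{ frequent}}w_i(L)\,\mathbb E(Y_i-1)^+\le\eta LW. \tag{7}$$

We also need a variance bound. Consider any family of good configurations containing a vertex $v$. For each of them, let $h_o(t)\in[0,\Lambda^K]$ depend only on the balls of the pieces of $o$ that do not contain $v$. Then

$$\operatorname{Var}\Bigl(\sum_o p(o)h_o\Bigr)\le\gamma. \tag{8}$$

Indeed, $h_o$ and $h_{o'}$ are independent unless one such piece of $o'$ has its root $u$ within distance $2r$ of the root of one such piece of $o$. For fixed $o$ there are at most $Kc(2R)$ possible vertices $u$, and each has $p(v,u)\le\theta$ by (5). Each covariance is at most $\Lambda^{2K}$, and $\sum_op(o)\le1$. This proves (8).

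**Step 3: Constructing the rules.** Let $\mathcal A_j$ be the set of main pieces containing block $j$. If it is empty, the block serves nobody. For $A\in\mathcal A_j$ put

$$\hat Y_A=(1-\eta)Y_A+\frac{\eta}{|\mathcal A_j|},\qquad \hat\mu_A=\mathbb E\hat Y_A\ge\frac\eta\Delta,\qquad d_A=\frac{\hat Y_A}{\hat\mu_A}.$$

For a side piece put $d_A=Y_A/\mu_A$. Each $d_A$ is nonnegative, has mean one and depends on at most $c(R)$ levels. Thus $d_A\le\Lambda$.

A side piece is *free in $o$* if its root is at distance more than $2r$ from the root of every other piece of $o$. Let $\pi_o$ be the product of $d_A$ over the free side pieces of $o$, and let $S_o$ be the union of their balls. These balls are disjoint from each other and from the ball of $A(o)$. Therefore $\mathbb E\pi_o=1$ and $\pi_o\le\Lambda^K$. Also, $\pi_o$ is nondecreasing in the level of every member of a free side piece.

Block $j$ makes the following random choices, independently of each other and of $t$.

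- *Selector.* With probability $1-\eta$, draw a uniform profile $t'$. On input $t$, evaluate $O$ at the profile that equals $t$ on $\Gamma(j,r)$ and $t'$ elsewhere. If the configuration of $j$ is good, activate its main piece and select that piece's buyers. Otherwise activate nothing. With the remaining probability $\eta$, choose one uniform $A\in\mathcal A_j$ and activate it on every input, without selecting its buyers.
- *Lists.* For each $A\in\mathcal A_j$, draw a list of $M$ independent entries. For each good $o$ with $A(o)=A$, an entry equals $o$ with probability $(1-\eta)p(o)/\hat\mu_A$. With the remaining probability it is a blank, for which $\pi=1$ and $S=\emptyset$. Each entry also receives a uniform $U\in[0,1]$, and it *fires* at $t$ if $U<\pi_o(t)/\Lambda^K$.

On input $t$, the block finds the first entry that fires in the list of the active piece, if there is one. It selects the members of that entry's free side pieces, except those lying in $S_{o'}$ for an earlier entry $o'$ of the list.

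All selected buyers belong to one configuration, so the output lies in $\mathcal F_j$. The map reads at most $c(R)(1+\Delta MK)$ levels. Let $s$ be the maximum of this number over the boundedly many possible values of $\tau$.

The map is monotone for every outcome of the random choices. A buyer chosen by the selector remains chosen when her level rises, by (∗). A buyer chosen from a list lies outside $\Gamma(j,r)$ and outside the sets $S_{o'}$ of earlier entries. Raising her level therefore changes neither the active piece nor the earlier entries, and her own entry still fires. We have thus defined a distribution $x_j$ over $s$-rules.

**Step 4: Bounding the loads.** Given $t$, piece $A\in\mathcal A_j$ is active with probability $\hat Y_A(t)$. Let $Z_A(t)$ be the mean of $\pi(t)$ over a random entry of its list, so that an entry fires with probability $Z_A(t)/\Lambda^K$. We have $\mathbb EZ_A=1$. By (8) with $v=j$ and Chebyshev's inequality,

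$$\Pr[Z_A>1+\eta]\le\gamma\Delta^2/\eta^4. \tag{9}$$

Fix a buyer $i$. If $i\in S_o$, then $o$ has a side piece with its root in $\Gamma(i,r)$. By (5) and (4), a random entry has $i\in S_o$ with probability at most $c(R)\theta/\hat\mu_A\le\eta/\Lambda^K$.

Suppose $Z_A(t)\le1+\eta$. Then an entry fires or has $i\in S_o$ with probability at most $\zeta=(1+2\eta)/\Lambda^K$. Let $i$ belong to a free side piece of $o$, where $A(o)=A$. The probability that block $j$ selects $i$ through an entry equal to $o$ is at least

$$\hat Y_A\cdot\frac{(1-\eta)p(o)\pi_o}{\hat\mu_A\Lambda^K}\sum_{\ell=0}^{M-1}(1-\zeta)^\ell\ \ge\ (1-4\eta)\,p(o)\,d_A\,\pi_o.$$

Here we used $(1-\zeta)^M\le1/(1+\zeta M)\le\eta$. Within a block, these events are disjoint for different $o$, and disjoint from the selection of $i$ by the selector.

Define the ideal load

$$\tilde y_i=\sum_{\text{main }A\ni i}Y_A+\sum_{o:\ i\text{ in a free side piece}}p(o)\,d_{A(o)}\,\pi_o .$$

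Each term of the second sum is at most $p(o)\Lambda^\kappa$. So (9) and (4) give

$$y_i\ge(1-4\eta)\tilde y_i-e_i,\qquad\text{where } e_i\ge0\text{ and }\mathbb Ee_i\le\eta p(i). \tag{10}$$

In the other direction, a given list position selects $i$ through $o$ with probability at most $p(o)d_{A(o)}\pi_o$, which has mean $p(o)$. A union bound yields $\mathbb Ey_i\le Mp(i)\le s$.

It remains to compare $\tilde y_i$ with $Y_i$. For a side piece $A\ni i$, the terms of $\tilde y_i$ in which $A$ is free sum to $d_AT_A$, where

$$T_A=\sum_{o:\ A\text{ free in }o}p(o)\,d_{A(o)}\prod_{A'\ne A\text{ free in }o}d_{A'} .$$

The variable $T_A$ is independent of the levels in the ball of $A$. By (8) with $v=u_A$, its variance is at most $\gamma$. Its mean is the total probability of the configurations in which $A$ is free.

If $A$ is a piece of $o$ but is not free, another root of $o$ lies in $\Gamma(u_A,2r)$. So (5) gives $0\le\mu_A-\mathbb ET_A\le c(2R)\theta$. Consequently,

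$$\mathbb E|d_AT_A-Y_A|=\mathbb E|T_A-\mu_A|\le\sqrt\gamma+c(2R)\theta .$$

There are three kinds of buyers.

- If $i$ is frequent, then (4) gives $\mathbb E|\tilde y_i-Y_i|\le\eta\tau\le\eta p(i)$. We use $\min\{1,\tilde y_i\}\ge Y_i-(Y_i-1)^+-|\tilde y_i-Y_i|$.
- If $p(i)\le\theta$, then $i$ is isolated in $G$. Her only possible piece is $\{i\}$, which is always free, so $\mathbb E[w_i\tilde y_i]=\mathbb E[w_iY_i]$. Moreover, $\tilde y_i\le\theta\Lambda^\kappa\le1$.
- Any other buyer lies in no good configuration, so $Y_i=\tilde y_i=0$.

Combining these cases with (3), (6) and (7), we obtain $\sum_i\mathbb E[w_i\min\{1,\tilde y_i\}]\ge(1-\eta-2\eta L)W$. By (10) and (3),

$$\sum_i\mathbb E[w_i\min\{1,y_i\}]\ge(1-5\eta-3\eta L)W\ge(1-\varepsilon)W.\qquad∎$$

### C. Computing the Rules

Take $s$ from Theorem 4. Let $P$ be the polytope of all tuples $(x_j)$ of distributions over $s$-rules with $\mathbb Ey_i\le s$ for every $i$. An $s$-rule that ever selects $i$ does so with probability at least $L^{-s}$. Hence $y_i(t)\le sL^s$ throughout $P$.

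Choose an even constant $k\ge2$ such that

$$\frac{y^{k+1}}{(k+1)!}\le\varepsilon(1-e^{-y})\qquad\text{for }0\le y\le sL^s. \tag{11}$$

Let $h(y)=\sum_{a=1}^k(-1)^{a+1}y^a/a!$. Since $k$ is even, Taylor's theorem shows that $h$ is concave on this interval and that $(1-\varepsilon)(1-e^{-y})\le h(y)\le1-e^{-y}$. Our relaxation is

$$\max_{x\in P}\ H(x),\qquad H(x)=\sum_i\mathbb E[w_i\,h(y_i)]. \tag{12}$$

#### 1) Randomized rounding

For a choice of one rule per block, let $N_i(t)$ count the rules that select $i$. Define

$$\Psi=\sum_i\mathbb E\Bigl[w_i\sum_{a=1}^k(-1)^{a+1}\binom{N_i}{a}\Bigr].$$

By the Bonferroni inequalities, the inner sum lies between $\mathbf 1[N_i\ge1]-\binom{N_i}{k+1}$ and $\mathbf 1[N_i\ge1]$. In particular, $\Psi$ is a lower bound on the expected selected weight.

**Theorem 5.** *For fixed $K,L,\varepsilon$, one can deterministically find $x\in P$ in polynomial time such that independent draws $\sigma_j\sim x_j$ give $\Psi$ a mean of at least $(1-1/e-4\varepsilon)W$.*

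*Proof.* We have $1-e^{-y}\ge(1-1/e)\min\{1,y\}$. By Theorem 4, the value of (12) is therefore at least $(1-1/e-2\varepsilon)W$.

The function $H$ is a concave polynomial of degree $k$. Its coefficients are sums of averages over at most $ks+1$ levels, so they can be computed exactly. Its second derivative along any segment of $P$ is bounded in absolute value by $C=O(\sum_iw_i(L))$. Since $W\ge w_i(L)/L$ for every $i$, we have $C=O(nW)$.

After $T$ iterations, each solving one LP over $P$, the Frank–Wolfe method has error $O(C/T)$ [8]. Thus $O(n)$ iterations give $H(x)\ge(1-1/e-3\varepsilon)W$.

Fix $t$. Under independent rounding, $N_i\ge1$ with probability at least $1-e^{-y_i}$. The mean of $\binom{N_i}{k+1}$ is at most $y_i^{k+1}/(k+1)!$. By (11), the mean of $\Psi$ is at least $(1-\varepsilon)\sum_i\mathbb E[w_i(1-e^{-y_i})]\ge(1-\varepsilon)H(x)$. ∎

#### 2) Deterministic rounding

**Algorithm 2: Choosing the rules.**

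1. List the $s$-rules of every block and compute $x$ as in Theorem 5.
2. For $j=1,\dots,m$, fix the rule $\sigma_j$ that maximizes the mean of $\Psi$. In this mean, earlier blocks use their fixed rules and later blocks draw independently from $x$.

**Theorem 6.** *For fixed $K,L,\varepsilon$, Algorithm 2 is deterministic and runs in polynomial time. Its rules select buyers of expected weight at least $(1-1/e-4\varepsilon)W$.*

*Proof.* The quantity $\Psi$ is a sum of terms indexed by a buyer and a set of at most $k$ blocks. Once the rules of those blocks are given, a term is an average over at most $ks+1$ levels. So each conditional mean is computed exactly in polynomial time. The conditional mean never decreases, and Theorem 5 bounds its initial value. ∎

## V. Performance Guarantees

### A. Block Markets

**Theorem 7 (main result).** *Fix $K$, $D$ and $\varepsilon>0$. Consider a block market with independent priors as in Section II, and either objective. Suppose that*

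*(a) all priors are MHR, or*

*(b) every block has at most $D$ candidates, and the priors are regular if the objective is revenue.*

*With suitable parameters, Algorithm 1 is a deterministic, polynomial-time, dominant-strategy truthful and individually rational auction with expected objective at least $(1-1/e-\varepsilon)\mathrm{OPT}$. In case (b), all $\rho_i=1$. In case (a), suitable reserves are found before bidding, in polynomial time, with probability at least $1-2^{-n}$.*

*Proof.* Apply Theorem 6 conditionally on the reserves and the admitted set, and combine it with Theorems 1 and 2. With small enough accuracy parameters, the expected objective is at least $(1-1/e-\varepsilon/2)\mathrm{OPT}$. This proves (b).

In case (a), this bound is an average over reserve vectors. No vector has value above $\mathrm{OPT}$. So a random vector has value at least $(1-1/e-3\varepsilon/4)\mathrm{OPT}$ with probability at least $\varepsilon/4$. Draw $O(n/\varepsilon)$ vectors, estimate their values by simulation, and keep the best.

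To bound the number of simulations, put $c_i=v_i(1/e)$. Concavity gives $v_i(e^{-x})\le c_i\max\{1,x\}$, so buyer $i$'s value has second moment at most $3c_i^2$. Offering price $c_i$ to her alone shows that $\mathrm{OPT}\ge c_i/e$.

The score of a simulated run therefore has second moment at most $3e^2n^2\,\mathrm{OPT}^2$. Medians of means over polynomially many runs estimate every value within $\varepsilon\,\mathrm{OPT}/8$, with the required probability. ∎

By Theorem 3, no larger constant holds in case (a) for all $K$ unless NP = RP. That bound does not use truthfulness.

### B. Spectrum Markets

**Theorem 8.** *Fix $\lambda$ and $\varepsilon>0$. The conclusion of Theorem 7(a) holds for spectrum markets with independent MHR priors, public placements and durations in $[1,\lambda]$. The channels may be arbitrary in number, radius and license area.*

*Proof.* We use shifting [9]. Let $k=\lceil6/\varepsilon\rceil$. For channel $s$, divide each spatial axis into strips of width $2R_s$, and divide time into slots of length $\lambda$. A placement then has three indices: the two strips of its location and the slot of its start time.

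For an offset $a\in\{0,\dots,k-1\}$, delete every placement with an index congruent to $a$ modulo $k$. Group the remaining placements into blocks by their channel and by the runs of undeleted indices that contain them. Placements in different blocks never conflict.

In location and start time, a block is covered by $K=4k^2\lceil k\lambda\rceil$ half-open boxes of size $R_s\times R_s\times1$. Two placements in one box conflict. So a block serves at most $K$ buyers, and its feasible sets can be listed in polynomial time.

Each placement is deleted for at most three offsets. Hence some offset retains a $1-3/k\ge1-\varepsilon/2$ fraction of $\mathrm{OPT}$. Apply Theorem 7 with accuracy $\varepsilon/4$ to each offset, and choose among the offsets by the same simulation before bidding. ∎

We do not claim that $1-1/e$ is optimal for this geometric subclass.

## VI. Literature Review

Zhou et al. [10] introduced truthful auctions with spatial reuse. Hoefer, Kesselheim and Vöcking [11] gave mechanisms that are truthful in expectation for general interference models, and Hoefer and Kesselheim [12] studied universal truthfulness. Sun et al. [1] combined spatial reuse, temporal reuse and license areas. We take from them the point model, the common treatment of the two objectives, and the plan of using conditional expectations.

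A block market is a single-parameter separable assignment problem. Fleischer et al. [13] gave the $1-1/e$ rounding for separable assignment. Lavi and Swamy [3] turn such roundings into mechanisms that are truthful in expectation. Our objective (12) approximates the convex rounding objective of Dughmi, Roughgarden and Yan [14].

The closest deterministic result is that of Chekuri and Gamzu [2]. With an exact single-bin oracle, their greedy packing is monotone and has ratio $1/2$ in general and $1-1/e$ for identical bins. It needs neither a prior nor a bound on $K$. Property (∗) is the composability of Aggarwal and Hartline [15].

With priors, Hartline and Lucier [4] convert approximation algorithms into Bayesian incentive compatible mechanisms. Black-box conversions to dominant strategies face lower bounds, both for worst-case ratios [16] and for near-lossless expected welfare [17]. For constantly many bidders and items, Cai and Huang [18] optimize over deterministic mechanisms after discretizing values. Theorem 4 makes enumeration of this kind possible one block at a time in a large market.

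Behnezhad, Derakhshan and Hajiaghayi [7] separate crucial from non-crucial edges by a gap between two thresholds. They make the solution on crucial edges local, and reweight non-crucial edges between distant vertices. Our proof of Theorem 4 follows that outline. It must also handle sets of buyers and produce rules that are monotone at every profile, which is the purpose of the frozen levels, the choice of radius and the lists.

## VII. Conclusion

For block markets of bounded capacity with independent MHR values, deterministic dominant-strategy auctions attain ratio $1-1/e-\varepsilon$ for expected social efficiency or revenue. As the capacity grows, this matches the limit for polynomial-time algorithms without incentive constraints. The auction rounds monotone local rules before it reads the levels to which they apply.

Three questions remain open. The first is whether a deterministic truthful auction can reach this ratio on every bid profile, without a prior. The second is whether the bound on $K$, and with it the bound on the duration ratio, can be removed. The third is whether the method extends to buyers who can misreport their time windows.

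## References

[1] Y. Sun, H. Huang, X.-Y. Li, Z. Chen, W. Yang, H. Xu, and L. Huang. Near-optimal truthful auction mechanisms in secondary spectrum markets. arXiv:1305.6390, 2013.

[2] C. Chekuri and I. Gamzu. Truthful mechanisms via greedy iterative packing. APPROX, 2009.

[3] R. Lavi and C. Swamy. Truthful and near-optimal mechanism design via linear programming. *J. ACM*, 2011.

[4] J. Hartline and B. Lucier. Bayesian algorithmic mechanism design. STOC, 2010.

[5] R. Myerson. Optimal auction design. *Math. Oper. Res.*, 1981.

[6] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.

[7] S. Behnezhad, M. Derakhshan, and M. Hajiaghayi. Stochastic matching with few queries: (1 − ε) approximation. STOC, 2020.

[8] M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. ICML, 2013.

[9] D. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM*, 1985.

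[10] X. Zhou, S. Gandhi, S. Suri, and H. Zheng. eBay in the sky: Strategy-proof wireless spectrum auctions. MobiCom, 2008.

[11] M. Hoefer, T. Kesselheim, and B. Vöcking. Approximation algorithms for secondary spectrum auctions. arXiv:1007.5032, 2010.

[12] M. Hoefer and T. Kesselheim. Universally truthful secondary spectrum auctions. arXiv:1305.2350, 2013.

[13] L. Fleischer, M. Goemans, V. Mirrokni, and M. Sviridenko. Tight approximation algorithms for maximum general assignment problems. SODA, 2006.

[14] S. Dughmi, T. Roughgarden, and Q. Yan. From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions. STOC, 2011.

[15] G. Aggarwal and J. Hartline. Knapsack auctions. SODA, 2006.

[16] S. Chawla, N. Immorlica, and B. Lucier. On the limits of black-box reductions in mechanism design. STOC, 2012.

[17] K. Banihashem, M. Hajiaghayi, and B. Lucier. Query lower bounds for black-box dominant-strategy truthful reductions. arXiv:2612.35189, 2026.

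[18] Y. Cai and Z. Huang. Simple and nearly optimal multi-item auctions. arXiv:1210.3560, 2012.
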